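# Radial averages for Random walk Metropolis on spherically constrained log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Random walk Metropolis (RWM) algorithm for a $d$-dimensional density restricted to a ball. For uniform and Gaussian densities with an active constraint, the radius is known to mix in $O(1)$ iterations, although each component needs order $d$. Without rotational symmetry the radius is coupled to the slow components. Does its speed survive, and can it be put to use? We answer both questions positively for log-concave targets. For smooth product densities with an active constraint, the integrated autocorrelation time of the squared radius is bounded in $d$. The normalising constant can be estimated from concentric balls in $O(d^2\log^2 d)$ iterations, the order required by exact independent sampling. For well-rounded convex bodies, concentric balls attain the cubic complexity of Gaussian cooling. The proofs rest on a dimension-free bound for the rate at which a log-concave distribution changes as the ball grows.

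*AMS subject classification.* Primary 65C05; secondary 60J22, 52A40.

*Keywords:* Random walk Metropolis algorithm, spherical constraint, asymptotic variance, normalising constant, log-concavity.

## 1 Introduction

The Random walk Metropolis (RWM) algorithm explores a high-dimensional target slowly. For a smooth product density on $\mathbb R^d$, each component takes order $d$ iterations to mix, even at the optimal scaling (Roberts *et al.*, 1997). Neal and Roberts (2008) reached the same conclusion for the uniform density, and for Gaussian densities with variance greater than 1, restricted to $d^{-1}\sum_i x_i^2\le 1$. Along the way they found that the radial component mixes in $O(1)$ iterations.

Their targets are rotationally symmetric, so the radius is itself a Markov chain. For other targets its moves depend on all the slow components. Correlations as small as $d^{-1/2}$, lasting for $d$ iterations, would then be enough to make its autocorrelation time diverge. Later work on optimal scaling, such as Sherlock and Roberts (2009), Neal *et al.* (2012) and Yang *et al.* (2020), concerns individual components or jump distances. Conductance and spectral gap methods, as in Kannan *et al.* (1997) and Andrieu *et al.* (2024), treat all functions at once, and so cannot give an autocorrelation time of order less than $d$.

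The radius matters because it determines normalising constants. The volume algorithm of Dyer *et al.* (1991) restricts the target to a sequence of concentric balls and estimates the proportion of each lying in its predecessor. Nested sampling (Skilling, 2006) does the same with likelihood contours. Such schemes need order $d^2$ independent draws, see Chopin and Robert (2010). At $d$ iterations per draw this gives $d^3$ iterations for a product density.

For convex bodies, Kannan *et al.* (1997) obtained order $d^5$ with concentric balls, ignoring logarithms. Lovász and Vempala (2006) reached $d^4$, and Cousins and Vempala (2018) reached $d^3$ for well-rounded bodies, by replacing the balls with tempered densities, which need fewer draws. Tempering has since been regarded as the more efficient approach, see Kook and Vempala (2024). A recent analysis of nested bodies, based on their largest Poincaré constant, is in Le Fay *et al.* (2026).

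However, the draws in a concentric ball scheme are used only through their radii. We therefore ask whether radial averages remain fast without symmetry, and whether this removes the extra factor of $d$. For smooth log-concave product densities the answer can be summarised as follows.

*For estimating the normalising constant from concentric balls, one RWM iteration is worth a constant fraction of an exact independent draw.* (1.1)

The main tool is Theorem 3.1, which bounds the speed, in the sense of optimal transport, of any log-concave density restricted to a growing ball. Guo *et al.* (2025) showed that the integrated squared speed of a path of smooth densities controls the cost of annealed importance sampling. Here the path has a moving discontinuity, and the task is to bound its speed with no dependence on dimension.

Section 2 sets out the targets, the algorithms and the results that we quote. Theorem 3.1 is proved in Section 3. In Section 4 it is used to show that radial averages have $O(1)$ asymptotic variance for product densities. Section 5 gives a complete estimation procedure, including burn-in. It establishes (1.1), and shows that concentric balls compute the volume of a convex body lying between radii 1 and $r$ with $d^2r^2$ membership queries, up to logarithms. Section 6 summarises the results and their limitations.

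## 2 Target densities

Let $d\ge2$, and let $\varrho:\mathbb R^d\to[0,\infty)$ be log-concave and positive near the origin. It need not be integrable. For $t>0$ put

$$D_t=\{x:|x|^2\le t\},\qquad V(t)=\int_{D_t}\varrho(x)\,dx,\qquad \pi_t(x)=\frac{\varrho(x)1_{D_t}(x)}{V(t)} .$$

Thus $t$ is the *squared* radius. We write $\pi_t(g)$ for the mean of $g$. The targets of Neal and Roberts (2008) are given by

$$\varrho(x)=\prod_{i=1}^d f(x_i),\qquad t=d. \tag{2.1}$$

For a probability density $\mu$, let $C_P(\mu)$ be the least constant such that $\mathrm{Var}_\mu(g)\le C_P(\mu)\,\mu(|\nabla g|^2)$ for all locally Lipschitz $g$. Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. We use four published results.

**(F1)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave.

**(F2)** (Bobkov, 2007.) There is a universal constant $C_B$ such that $C_P(\mu)\le C_B\mathrm{Var}_\mu(|X|^2)^{1/2}$ for every log-concave $\mu$.

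**(F3)** (Brascamp and Lieb, 1976.) A density proportional to $\phi_\sigma(\cdot-x)$ times a log-concave function has covariance matrix at most $\sigma^2I$.

**(F4)** (See Cordero-Erausquin *et al.*, 2004.) Let $\mu\propto e^{-\Psi}$ be a probability density with $\Psi$ smooth and convex, and let $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$. Then $\{\mathcal Lu:u\in C_c^\infty\}$ is dense among the mean zero functions in $L^2(\mu)$. For $u\in C_c^\infty$, with the Hilbert–Schmidt norm on matrices,

$$\mu\{(\mathcal Lu)^2\}=\mu\{\|\nabla^2u\|^2+\nabla u\cdot(\nabla^2\Psi)\nabla u\}. \tag{2.2}$$

By (F1), $\log V$ is concave. Let $\theta(t)$ be its left derivative. Then $\theta$ is non-negative and non-increasing, and

$$\pi_t(|x|^2\le t-y)\le e^{-\theta(t)y}\qquad(y\ge0). \tag{2.3}$$

Proposals have the form $Y=x+\sigma Z$ with $Z\sim N(0,I)$. We define a transition kernel $P_t$ in two settings.

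**Smooth densities.** Here $\varrho=e^{-U}$, where $U$ is convex on $\mathbb R^d$, $\nabla U$ is $L$-Lipschitz, and $|\nabla U|\le G$ on $D_t$. The kernel $P_t$ is the RWM for $\pi_t$. We set $K=\mathbb R^d$.

**Convex bodies.** Here $K$ is a convex body with the origin in its interior, and $U=L=G=0$. Proposals are drawn until one falls in $K$, and this one is accepted if it lies in $D_t$. This is the RWM for the uniform distribution on $K\cap D_t$, with iterations proposing outside $K$ deleted, a version of the speedy walk of Kannan *et al.* (1997). We take $\varrho=a1_K$, where $a(x)=\mathbb P(x+\sigma Z\in K)$. This is log-concave by (F1).

In both settings $P_t$ moves from $x$ to $y\ne x$ with density $c(x,y)/\varrho(x)$, where

$$c(x,y)=\{e^{-U(x)}\wedge e^{-U(y)}\}\,\phi_\sigma(y-x),\qquad x,y\in K\cap D_t .$$

Hence $P_t$ is reversible with respect to $\pi_t$. Both factors of $c$ are positive semi-definite kernels, so the spectrum of $P_t$ lies in $[0,1]$. We assume throughout that, for some $l>0$,

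$$\sigma\max\{d/\sqrt t,\ G,\ \sqrt{Ld}\}\le l. \tag{2.4}$$

For (2.1), this permits the usual scaling $\sigma\propto d^{-1/2}$.

Let $X_0,X_1,\dots$ be the stationary chain, and put

$$\mathcal E(g)=\tfrac12\mathbb E[\{g(X_1)-g(X_0)\}^2],\qquad \mathrm{var}(h,P_t)=\sup_{n\ge1}\frac1n\mathrm{Var}\Big(\sum_{j=1}^nh(X_j)\Big).$$

If $\nu$ is the spectral measure of $h-\pi_t(h)$, then $\mathrm{var}(h,P_t)=\int_{[0,1]}\frac{1+\lambda}{1-\lambda}\nu(d\lambda)$, the usual asymptotic variance. The integrated autocorrelation time is $\mathrm{var}(h,P_t)/\mathrm{Var}_{\pi_t}(h)$. As in Kipnis and Varadhan (1986),

$$\mathrm{Cov}_{\pi_t}(h,g)^2\le b\,\mathcal E(g)\ \text{ for all bounded }g\quad\Longrightarrow\quad \mathrm{var}(h,P_t)\le2b. \tag{2.5}$$

Indeed, the hypothesis extends to $g\in L^2(\pi_t)$. Taking $g=(1+\delta-P_t)^{-1}(h-\pi_t(h))$ gives $\int(1+\delta-\lambda)^{-1}\nu(d\lambda)\le b$, and we let $\delta\downarrow0$.

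The letters $c$ and $C$ denote positive constants which may change from line to line. They are universal unless stated otherwise.

## 3 Moving the constraint

**Theorem 3.1** *There is a universal constant $C$ such that, for all $d$ and $\varrho$, all $0<s<t$ with $\theta(t)>0$, and all Lipschitz $g$,*

$$\{\pi_t(g)-\pi_s(g)\}^2\le C\log\frac{\theta(s)}{\theta(t)}\int_s^t\pi_y(|\nabla g|^2)\,dy. \tag{3.1}$$

The bound is sharp up to the constant in every dimension. For $\varrho=1$ and $g=|x|^2$ we have $\theta(t)=d/(2t)$ and $\pi_t(g)=td/(d+2)$. As $s\uparrow t$, the ratio of the two sides of (3.1) tends to $d/\{4C(d+2)\}$.

The important feature of (3.1) is that the logarithms telescope along a sequence of balls. We first prove a differential version for a soft constraint and then pass to the limit.

### 3.1 Soft constraint

Let $W$ be smooth and convex on $\mathbb R^d$, with $e^{-W}$ bounded. Fix $n\ge1$ and let $\psi(y)=e^{ny}$. Let $\mu_t$ be the probability density proportional to $\exp\{-W(x)-\psi(|x|^2-t)\}$. Write $\vartheta(t)$ for the logarithmic derivative of its normalising constant, and put $\kappa=-\vartheta'$.

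**Lemma 3.2** *We have $\vartheta>0$ and $\kappa\ge0$. For Lipschitz $g$,*

$$\Big\{\frac{d}{dt}\mu_t(g)\Big\}^2\le\kappa(t)\Big\{\frac2{\vartheta(t)}+26\,C_P(\mu_t)\Big\}\mu_t(|\nabla g|^2).$$

The calculation leading to (3.5) below is the second derivative form of Prékopa's theorem, *cf.* Brascamp and Lieb (1976) and Ball *et al.* (2003). The use of a Poincaré inequality for $\nabla u$ follows Cordero-Erausquin *et al.* (2004). The additional step is to control the mean of $\nabla u$ by the curvature of the sphere.

**Proof.** Fix $t$, take all expectations under $\mu_t$, and write $C_P=C_P(\mu_t)$. Let $w=\psi'(|x|^2-t)$ and $w_1=\psi''(|x|^2-t)$. The density decays doubly exponentially, so we may differentiate under the integral to obtain

$$\vartheta=\mathbb Ew,\qquad\kappa=\mathbb Ew_1-\mathrm{Var}(w),\qquad\frac d{dt}\mu_t(g)=\mathrm{Cov}(g,w).$$

The potential $\Psi=W+\psi(|x|^2-t)$ satisfies $\nabla^2\Psi\ge2wI+4w_1xx^T$.

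By (F4), there are $u_j\in C_c^\infty$ with $-\mathcal Lu_j\to w-\vartheta$ in $L^2$. For $u\in C_c^\infty$ we have $\mathbb E|\nabla u|^2=-\mathrm{Cov}(u,\mathcal Lu)$, and therefore $\mathbb E|\nabla u|^2\le C_P\mathbb E(\mathcal Lu)^2$. Apply this and (2.2) to $u_i-u_j$. It follows that, in $L^2$,

$$\nabla u_j\to v,\qquad\nabla^2u_j\to M,\qquad(\nabla^2\Psi)^{1/2}\nabla u_j\to(\nabla^2\Psi)^{1/2}v,$$

for some vector field $v$ and matrix field $M$. Integrating by parts and letting $j\to\infty$ gives

$$\mathrm{Cov}(g,w)=\mathbb E[\nabla g\cdot v] \tag{3.2}$$

whenever $g$ is locally Lipschitz with $g,\nabla g\in L^2$. It therefore suffices to show that $A=\mathbb E|v|^2$ is at most $\kappa(2/\vartheta+26C_P)$.

Applying (3.2) and the Poincaré inequality to the components of $\nabla u_j$, and letting $j\to\infty$, gives

$$\vartheta\,\mathbb Ev=\mathbb E[wv]-\mathbb E[Mv], \tag{3.3}$$

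$$A\le|\mathbb Ev|^2+C_P\,\mathbb E\|M\|^2. \tag{3.4}$$

Next, (3.2) with $g=w$ gives $\mathrm{Var}(w)=\mathbb E[2w_1\,x\cdot v]$, whilst (2.2) gives

$$\mathrm{Var}(w)\ge\mathbb E\|M\|^2+2\mathbb E[w|v|^2]+\mathbb E[w_1(2x\cdot v)^2].$$

Write $\kappa=\mathbb Ew_1-2\mathrm{Var}(w)+\mathrm{Var}(w)$ and use these two relations in turn. Then

$$\kappa\ge\mathbb E\|M\|^2+2\mathbb E[w|v|^2]+\mathbb E[w_1(1-2x\cdot v)^2]. \tag{3.5}$$

In particular $\kappa\ge0$, $\mathbb E\|M\|^2\le\kappa$ and $\mathbb E[w|v|^2]\le\kappa/2$.

Suppose first that $\kappa\le\vartheta^2/4$. By (3.3) and the Cauchy–Schwarz inequality, $\vartheta|\mathbb Ev|\le\sqrt{\vartheta\kappa/2}+\sqrt{\kappa A}$. Hence $|\mathbb Ev|^2\le\kappa/\vartheta+A/2$, and (3.4) gives $A\le2\kappa/\vartheta+2C_P\kappa$.

Suppose instead that $\kappa>\vartheta^2/4$. For a unit vector $e$, let $z=e\cdot(x-\mathbb Ex)$, so that $\mathbb Ez^2\le C_P$. Using (3.2) with $g=z$ and then with $g=z^2$,

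$$(e\cdot\mathbb Ev)^2=(\mathbb E[wz])^2\le\vartheta\,\mathbb E[wz^2]=\vartheta^2\mathbb Ez^2+2\vartheta\,\mathbb E[z\,e\cdot v].$$

The right-hand side is at most $\vartheta^2C_P+2\vartheta\sqrt{C_PA}\le3\vartheta^2C_P+A/2$. By (3.4), $A\le6\vartheta^2C_P+2C_P\kappa\le26C_P\kappa$. □

### 3.2 Hard constraint

**Proof of Theorem 3.1.** We may assume that $g$ is bounded. Since $\theta$ is left continuous, we may also assume that $\log V$ is differentiable at $s$ and $t$.

Fix $T>t$ and let $e^{-W_n}=(\varrho1_{D_T})*\phi_{1/n}$. This function is smooth, positive, bounded and log-concave, and it converges to $\varrho1_{D_T}$ in $L^1$. Define $\mu_{n,y}$, $\vartheta_n$ and $\kappa_n$ as in Section 3.1 with $W=W_n$, and let $V_n(y)$ be the normalising constant. For $0<y<T$, we have $V_n(y)\to V(y)$ and $\mu_{n,y}\to\pi_y$ in total variation. Since $\log V_n$ is concave, $\vartheta_n(s)\to\theta(s)$ and $\vartheta_n(t)\to\theta(t)$.

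We next bound $C_P(\mu_{n,y})$ for $y\in[s,t]$. Let $X$ have density proportional to $e^{-W_n}$, and let $\Xi$ be the logarithm of an independent $Exp(1)$ variable. Put $S=|X|^2-\Xi/n$ and condition on $S\le y$. Since $\mathbb P(\Xi/n\ge z)=e^{-\psi(z)}$, the conditional law of $X$ is $\mu_{n,y}$. Moreover

$$\mathbb P(y-S\ge z\mid S\le y)=V_n(y-z)/V_n(y)\le e^{-\vartheta_n(y)z}\qquad(z\ge0).$$

Thus the conditional $L^2$ norm of $y-S$ is at most $\sqrt2/\vartheta_n(y)$. The conditioning event has probability at least $V_n(s)/V(T)$, which is bounded away from zero. The conditional $L^2$ norm of $\Xi/n$ is therefore $O(1/n)$, uniformly in $y$. Also $\vartheta_n(y)\le\vartheta_n(s)$ is bounded. Hence, for large $n$ and all $y\in[s,t]$,

$$\mathrm{Var}_{\mu_{n,y}}(|X|^2)^{1/2}\le2/\vartheta_n(y).$$

By (F2) and Lemma 3.2, with $C=2+52C_B$,

$$\Big\{\frac d{dy}\mu_{n,y}(g)\Big\}^2\le C\,\frac{\kappa_n(y)}{\vartheta_n(y)}\,\mu_{n,y}(|\nabla g|^2).$$

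Since $\kappa_n/\vartheta_n=-(\log\vartheta_n)'$, the Cauchy–Schwarz inequality gives

$$\{\mu_{n,t}(g)-\mu_{n,s}(g)\}^2\le C\log\frac{\vartheta_n(s)}{\vartheta_n(t)}\int_s^t\mu_{n,y}(|\nabla g|^2)\,dy.$$

Letting $n\to\infty$ proves (3.1) by bounded convergence. □

## 4 Radial component

Consider (2.1), where $f>0$ and $\log f$ is concave with Lipschitz derivative. We call the constraint *active* if, for some $\beta>0$, the density $f_\beta(x)\propto f(x)e^{-\beta x^2}$ has second moment 1. This holds for $f=1$. It also holds if $f$ is a probability density with second moment greater than 1, since the second moment of $f_\beta$ is continuous in $\beta$ and tends to 0 as $\beta\to\infty$. In particular it holds for $N(0.5,1)$ and $N(2,1)$, which Neal and Roberts (2008) examined by simulation.

Let $R=|X|/\sqrt d$.

**Theorem 4.1** *Suppose that the constraint is active and that $\sigma=l/\sqrt d$. There is a constant $C$, depending only on $f$ and $l$, such that for all $d$ and all functions $h$ of $R$,*

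$$\mathrm{var}(h,P_d)\le C\,\pi_d(h^4)^{1/2}. \tag{4.1}$$

*In particular, the integrated autocorrelation time of $R^2$ is bounded in $d$.*

Thus the probability of any radial event is estimated from $n$ stationary iterations with variance at most $C/n$, whatever the dimension.

The constraint must be active for this to hold. If $f$ is a probability density with second moment at most 1, the central limit theorem gives $\mathrm{Var}_{\pi_d}(|X|^2)\ge cd$, with $c$ depending on $f$. On the other hand $\mathcal E(|x|^2)=O(1)$. By Jensen's inequality for the spectral measure, the integrated autocorrelation time is at least the ratio of these quantities, and so is of order at least $d$.

We prepare for the proof by transferring gradient bounds to the RWM.

### 4.1 From gradients to RWM

This subsection applies to both settings of Section 2, under (2.4).

**Lemma 4.2** *The probability $\alpha(x)$ that $P_t$ moves from $x$ is at least a constant $\alpha_l>0$ depending only on $l$.*

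**Proof.** Let $\rho_0=\sqrt t$ and $Y=x+\sigma Z$. Given $Y/|Y|=\omega$, the density of $|Y|$ is proportional to $e^{k(\rho)}$, where

$$k(\rho)=(d-1)\log\rho-(\rho-x\cdot\omega)^2/(2\sigma^2).$$

Since $x\cdot\omega\le\rho_0$ and $\sigma d/\rho_0\le l$,

$$k(\rho_0+\sigma z)-k(\rho_0)\le lz-z^2/2\qquad(z\ge0),$$

$$k(\rho_0-\sigma z)-k(\rho_0)\ge-2lz-z^2/2\qquad(0\le z\le1/l).$$

The second line uses $\sigma z\le\rho_0/2$. Integrating these bounds shows that $\mathbb P(|Y|\le\rho_0\mid\omega)\ge p$, where $p>0$ depends only on $l$.

For a convex body, given $\omega$, the event $Y\in K$ is an upper bound on $|Y|$. Conditioning on it cannot decrease the probability that $|Y|\le\rho_0$. Hence $\alpha(x)=\mathbb P(Y\in D_t\mid Y\in K)\ge p$.

For a smooth density, $\{U(Y)-U(x)\}_+\le\sigma|\nabla U(x)\cdot Z|+L\sigma^2|Z|^2/2$, which has mean at most $l+l^2/2$. Jensen's inequality, conditional on $Y\in D_t$, gives $\alpha(x)\ge p\exp\{-(l+l^2/2)/p\}$. □

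The next proof splits a function into a smooth part and a small remainder. Decompositions of this kind were used in fixed dimension by Diaconis *et al.* (2011).

**Lemma 4.3** *There is a constant $C_l$, depending only on $l$, with the following properties.*

*(i) If $\mathrm{Cov}_{\pi_t}(h,g)^2\le A\,\pi_t(|\nabla g|^2)$ for all Lipschitz $g$, then*

$$\mathrm{var}(h,P_t)\le C_l\{\mathrm{Var}_{\pi_t}(h)+A/\sigma^2\}.$$

*(ii) The reciprocal of the spectral gap of $P_t$ is at most $C_l\{1+C_P(\pi_t)/\sigma^2\}$.*

**Proof.** Let $Q_x$ be the probability density on $K\cap D_t$ proportional to $c(x,\cdot)$. For bounded $g$, put

$$\tilde g(x)=Q_x(g),\qquad\delta(x)=Q_x\{(g-g(x))^2\}.$$

Then $(g-\tilde g)^2\le\delta$ and $\pi_t(\alpha\delta)=2\mathcal E(g)$.

The function $\log c(x,y)$ is Lipschitz in $x$, uniformly over $y\in K\cap D_t$. Hence $\tilde g$ is Lipschitz on $K\cap D_t$, and it extends to a Lipschitz function on $\mathbb R^d$. For almost every $x$,

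$$\nabla\tilde g(x)=\mathrm{Cov}_{Q_x}\big(g(Y),\nabla_x\log c(x,Y)\big).$$

Here $\nabla_x\log c(x,y)$ is the sum of $(y-x)/\sigma^2$ and a vector of length at most $G$. The function $e^{-U(x)}\wedge e^{-U(y)}$ is log-concave in $y$, so $Q_x$ has covariance at most $\sigma^2I$ by (F3). Therefore $|\nabla\tilde g|\le(\sigma^{-1}+G)\sqrt\delta$. By Lemma 4.2,

$$\pi_t\{(g-\tilde g)^2\}+\sigma^2\pi_t(|\nabla\tilde g|^2)\le\frac{2\{1+(1+l)^2\}}{\alpha_l}\,\mathcal E(g). \tag{4.2}$$

For (i), write $\mathrm{Cov}(h,g)=\mathrm{Cov}(h,g-\tilde g)+\mathrm{Cov}(h,\tilde g)$ and apply (4.2) and (2.5). For (ii), apply (4.2) to the bound $\mathrm{Var}(g)\le2\pi_t\{(g-\tilde g)^2\}+2C_P(\pi_t)\pi_t(|\nabla\tilde g|^2)$. □

### 4.2 Product densities

In this subsection constants may depend on $f$ and $l$. Since $\varrho$ is positive and continuously differentiable, so is $\theta$.

**Lemma 4.4** *If the constraint is active, then for all large $d$ and $|t-d|\le\sqrt d$,*

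$$|\theta(t)-\beta|\le Cd^{-1/2},\qquad|\theta'(t)|\le C/d.$$

**Proof.** Let $Y_1,\dots,Y_d\sim f_\beta$ and $E\sim Exp(\beta)$ be independent, and let $p$ be the density of $\sum_iY_i^2+E$. With $c_\beta=\int f(x)e^{-\beta x^2}dx$,

$$V(t)=c_\beta^d\,\mathbb E\big[e^{\beta\sum Y_i^2}1_{\{\sum Y_i^2\le t\}}\big]=\beta^{-1}c_\beta^de^{\beta t}p(t).$$

Thus $\theta=\beta+p'/p$ and $\theta'=p''/p-(p'/p)^2$.

Let $\chi$ be the characteristic function of $Y_1^2$. The density $f_\beta$ is bounded and unimodal, and $|\int_0^ye^{i\xi x^2}dx|\le C|\xi|^{-1/2}$ for all $y$. Integration by parts therefore gives $|\chi(\xi)|\le C|\xi|^{-1/2}$. Also $|\chi(\xi)|<1$ for $\xi\ne0$, and $|\chi(\xi)|\le e^{-c\xi^2}$ near 0. For $d\ge7$, Fourier inversion now yields

$$\sup|p^{(j)}|\le\int|\xi|^j|\chi(\xi)|^d\,d\xi\le Cd^{-(j+1)/2}\qquad(j=0,1,2).$$

The densities $y\mapsto\sqrt d\,p(d+y\sqrt d)$ are consequently uniformly Lipschitz. By the central limit theorem they converge weakly, and hence locally uniformly, to a normal density. So $p(t)\ge cd^{-1/2}$ for $|t-d|\le\sqrt d$, and the lemma follows. □

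**Proof of Theorem 4.1.** Regard $h\in L^4(\pi_d)$ as a function of $|x|^2$, and let $g$ be Lipschitz. For $0<t\le d$, put

$$F(t)=V(t)/V(d),\qquad m(t)=\pi_t(g),\qquad\bar h(t)=\pi_t(h).$$

Let $\hat g(t)$ be the conditional mean of $g$ given $|X|^2=t$. Then $(Fm)'=F'\hat g$ and, almost everywhere, $(F\bar h)'=F'h$. It follows that

$$F(t)\,\mathrm{Cov}_{\pi_t}(h,g)=\int_0^th\hat g\,dF-F(t)\bar h(t)m(t)$$

has derivative $(h-\bar h)m'F$ almost everywhere. It is locally absolutely continuous and tends to 0 as $t\downarrow0$. Therefore

$$\mathrm{Cov}_{\pi_d}(h,g)=\int_0^d(h-\bar h)\,m'F\,dt. \tag{4.3}$$

Letting $s\uparrow t$ in Theorem 3.1, and using $\pi_t\le\pi_d/F(t)$, gives

$$m'(t)^2\le C\,\frac{|\theta'(t)|}{\theta(t)}\,\frac{\pi_d(|\nabla g|^2)}{F(t)}.$$

Since $dF=\theta F\,dt$, the Cauchy–Schwarz inequality in (4.3) yields

$$\mathrm{Cov}_{\pi_d}(h,g)^2\le C\,\pi_d(|\nabla g|^2)\int_0^d(h-\bar h)^2F^{-1/4}dF\int_0^d\frac{|\theta'|}{\theta^2}F^{1/4}dt. \tag{4.4}$$

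Hardy's inequality gives $\|\bar h\|_{L^4(dF)}\le\frac43\|h\|_{L^4(dF)}$, and $\int F^{-1/2}dF=2$. So the first integral in (4.4) is at most $C\pi_d(h^4)^{1/2}$.

For the second integral, (2.3) and Lemma 4.4 give $F(d-y)\le e^{-\beta y/2}$ for large $d$. On $[d-\sqrt d,d]$ we have $|\theta'|/\theta^2\le C/d$, so this interval contributes at most $C/d$. Since $|\theta'|/\theta^2=(1/\theta)'$, the remaining interval contributes at most $e^{-\beta\sqrt d/8}/\theta(d)$. For each of the finitely many other values of $d$, the integral is at most $1/\theta(d)<\infty$. It is therefore at most $C/d$ for all $d$.

Condition (2.4) holds with $l$ multiplied by a constant depending on $f$. Lemma 4.3(i), with $A=C\pi_d(h^4)^{1/2}/d$, now proves (4.1).

Finally, by Lemma 4.4 and (2.3), $d(1-R^2)$ converges in distribution to $Exp(\beta)$, together with all its moments. Taking $h=d(1-R^2)$ gives the last assertion. □

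## 5 Normalising constants

### 5.1 The estimator

For general $\varrho$, Lemma 4.4 is not available at any particular radius. The telescoping in (3.1) will show instead that the slow contributions are small when summed over the radii.

Fix $0<\epsilon\le1$ and $0<t_0<T$, where $\sup_{D_{t_0}}\varrho\le2\inf_{D_{t_0}}\varrho$. Let $P_t$ use a scale $\sigma_t$ which is non-decreasing in $t$ and satisfies (2.4) with $l=1$. For convex bodies we take $\sigma_t$ constant, so that $\varrho$ does not depend on $t$. Let $H$ be a known upper bound for $\log\{V(T)/V(t_0)\}$, and put

$$\Lambda=1+\log\frac{dT}{t_0},\qquad N=\lceil4H+2\Lambda\rceil,\qquad\Gamma=\int_{t_0}^T\frac{dt}{\sigma_t^2}+\frac T{\sigma_T^2}.$$

Start from a uniform point of $D_{t_0}$, with $\Delta_1=t_0/d$. Stage $k=1,2,\dots$ proceeds as follows, where $C_1$ and $C_2$ are constants.

1. Set $t_k=(t_{k-1}+\Delta_k)\wedge T$ and $\tau_k=1+\Delta_k/\sigma_{t_k}^2$.
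2. From the current point, run $P_{t_k}$ for a burn-in of $b_k=\lceil C_2\tau_k\log(N\Gamma/\epsilon)\rceil$ steps.
3. Run a further $n_k=\lceil C_1(N+\Lambda\tau_k)/\epsilon^2\rceil$ steps. Record the proportion $\hat q_k$ of these spent in $D_{t_{k-1}}$.
4. If $t_k=T$, stop. Otherwise set $\Delta_{k+1}=2\Delta_k$ if $\hat q_k>5/8$, and $\Delta_{k+1}=\Delta_k$ if not.

The procedure is abandoned if it has not stopped after $N$ stages. The proportion $\hat q_k$ estimates $q_k=V(t_{k-1})/V(t_k)$.

**Theorem 5.1** *For suitable universal constants $C_1$ and $C_2$, with probability at least $0.93$ the procedure reaches $T$ and*

$$\Big|\sum_k\log\hat q_k-\log\frac{V(t_0)}{V(T)}\Big|\le\frac\epsilon5. \tag{5.1}$$

*The total number of steps is always at most*

$$C\Big\{\frac{N^2+\Lambda\Gamma}{\epsilon^2}+(N+\Gamma)\log\frac{N\Gamma}\epsilon\Big\}. \tag{5.2}$$

An argument using only the spectral gap would give $N\Gamma$ in place of $\Lambda\Gamma$ in the first term. In our applications $N$ is at least of order $d$, whereas $\Lambda$ is logarithmic.

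Call stage $j$ *accurate* if $|\hat q_j-q_j|\le1/8$. Put $\gamma_j=1\wedge\log\{\theta(t_{j-1})/\theta(t_j)\}$, with $\gamma_j=1$ if $\theta(t_j)=0$. By induction, $\Delta_k\le t_{k-1}\le T$ at every stage.

**Lemma 5.2** *Suppose that stages $1,\dots,k-1$ are accurate and that $t_{k-1}<T$. Then*

$$q_k\ge\tfrac14,\qquad C_P(\pi_{t_k})\le9C_B\Delta_k,\qquad k\le N,\qquad\sum_{j\le k}\gamma_j\le4\Lambda.$$

**Proof.** For $j<k$, accuracy gives $q_j>1/2$ if the increment was doubled after stage $j$, and $q_j\le3/4$ if it was not.

The condition on $D_{t_0}$ gives $\theta(t_0)\le d/t_0$, so $q_1\ge e^{-1}$. By concavity of $\log V$, we have $q_{j+1}\ge q_j^2$ after a doubling and $q_{j+1}\ge q_j$ otherwise. This proves the first bound.

Let $m_j$ be the $L^2(\pi_{t_j})$ norm of $t_j-|x|^2$. Comparison with the uniform distribution on $D_{t_0}$ gives $m_0\le4\Delta_1$. Since $t_j-|x|^2\le\Delta_j+(t_{j-1}-|x|^2)_+$,

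$$m_j\le\Delta_j+\sqrt{q_j}\,m_{j-1}.$$

Suppose that $j<k$ and $m_{j-1}\le8\Delta_j$. After a doubling, $m_j\le9\Delta_j\le8\Delta_{j+1}$. Otherwise $m_j\le(1+4\sqrt3)\Delta_j\le8\Delta_{j+1}$. By induction $m_{k-1}\le8\Delta_k$, so $m_k\le9\Delta_k$. The second bound follows from (F2).

Before stage $k$ there are at most $\log_2(T/\Delta_1)\le2\Lambda-2$ doublings. Every other earlier stage multiplies $V$ by at least $4/3$, so there are at most $4H$ of these. Thus $k\le N$.

Finally, let $i<k$ be the last stage without a doubling. If there is none, then $k\le2\Lambda$ and the fourth bound is immediate. Otherwise $\theta(t_{i-1})\Delta_i\ge\log(4/3)$, so $\theta(t_{i-1})\ge1/(4T)$. Hence

$$\sum_{j<i}\gamma_j\le\log\frac{\theta(t_0)}{\theta(t_{i-1})}\le\log\frac{4dT}{t_0}\le2\Lambda.$$

There are at most $2\Lambda$ stages from $i$ to $k$, and each has $\gamma_j\le1$. □

**Proof of Theorem 5.1.** Since $\sigma_t$ is non-decreasing and $\Delta_k\le T$, we have $\sum_k\tau_k\le N+\Gamma$. This gives (5.2).

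Let $k^*$ be the first stage which is inaccurate or has $t_k=T$. By Lemma 5.2, $k^*\le N$.

*Stationary starts.* Consider first an idealised procedure, in which step 3 always starts from a fresh draw from $\pi_{t_k}$. Condition on the earlier stages, and suppose that $k\le k^*$. The function $h=q_k^{-1}1_{D_{t_{k-1}}}$ satisfies

$$\mathrm{Var}_{\pi_{t_k}}(h)\le3,\qquad\mathrm{Cov}_{\pi_{t_k}}(h,g)=\pi_{t_{k-1}}(g)-\pi_{t_k}(g).$$

For $y\in[t_{k-1},t_k]$ we have $\pi_y\le4\pi_{t_k}$. Use Theorem 3.1 if $\gamma_k<1$, and the Poincaré bound of Lemma 5.2 if $\gamma_k=1$. In either case

$$\mathrm{Cov}_{\pi_{t_k}}(h,g)^2\le C\gamma_k\Delta_k\,\pi_{t_k}(|\nabla g|^2).$$

The relative error $e_k=\hat q_k/q_k-1$ has conditional mean zero. By Lemma 4.3(i), its conditional variance is at most

$$\frac{C(1+\gamma_k\tau_k)}{n_k}\le\frac{C\epsilon^2}{C_1}\Big(\frac1N+\frac{\gamma_k}\Lambda\Big).$$

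Orthogonality of martingale differences and Lemma 5.2 now give

$$\mathbb E\Big(\sum_{k\le k^*}e_k\Big)^2=\mathbb E\sum_{k\le k^*}e_k^2\le\frac{5C\epsilon^2}{C_1}.$$

For large $C_1$, with probability at least $0.95$ both $|\sum e_k|\le\epsilon/10$ and $\sum e_k^2\le\epsilon^2/100$. On this event stage $k^*$ is accurate, so $t_{k^*}=T$. Also $|\log(1+e_k)-e_k|\le e_k^2$, which proves (5.1) for the idealised procedure.

*The actual procedure.* Let $\eta=1/(100N)$. Choose a deterministic $n^*\le CN\Gamma/\epsilon^2$, with $C$ depending on $C_1$, which exceeds every possible $n_k$. For the analysis only, we kill some runs.

Condition on survival to stage $k\le k^*$ and on $\hat q_1,\dots,\hat q_{k-1}$. Assume inductively that the starting point of stage $k$ has density at most $n^*/\eta$ with respect to $\pi_{t_{k-1}}$. This is true for $k=1$. The density with respect to $\pi_{t_k}$ is then at most $4n^*/\eta$.

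By Lemmas 4.3(ii) and 5.2, the spectral gap is at least $c/\tau_k$. For large $C_2$, the density $p$ after burn-in therefore satisfies $\|p-1\|_{L^2(\pi_{t_k})}\le\eta$. At this point, kill a run at $x$ with probability $(1-1/p(x))_+$. This loses probability at most $\eta$. The surviving sub-probability law of step 3 is dominated by its stationary law.

There are at most $n^*$ possible values of $\hat q_k$. Kill the run if the observed value has surviving probability less than $\eta/n^*$. This again loses at most $\eta$. Given survival and $\hat q_k$, the final point has density at most $n^*/\eta$ with respect to $\pi_{t_k}$, which completes the induction.

The total probability of killing is at most $2N\eta=0.02$. The probability of surviving with any given record $(\hat q_1,\dots,\hat q_{k^*})$ is at most the idealised probability of that record. Hence the probability of killing or failure is at most $0.07$. □

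### 5.2 Smooth densities

**Corollary 5.3** *Let $\varrho=e^{-U}$, where $U$ is convex, $\nabla U$ is $L$-Lipschitz and $|\nabla U|\le G$ on $D_T$. Put $\zeta=\max\{d,G\sqrt T,\sqrt{LdT}\}$. Using*

$$O\big(\zeta^2\epsilon^{-2}\log^2(\zeta/\epsilon)\big)$$

*RWM iterations, the procedure gives $\hat V$ such that $|\log\{\hat V/V(T)\}|\le\epsilon$ with probability at least $0.93$. For (2.1), with $\log f$ concave and $(\log f)'$ Lipschitz, the number of iterations is $O(d^2\epsilon^{-2}\log^2(d/\epsilon))$, with a constant depending on $f$.*

**Proof.** Take $\sigma_t=\sqrt t/\zeta$ and $t_0=\epsilon^2T/(10\zeta)^2$. Then $|U-U(0)|\le\epsilon/10$ on $D_{t_0}$, and we put

$$\hat V=e^{-U(0)}\,\mathrm{vol}(D_{t_0})\prod_k\hat q_k^{-1}.$$

Write $b=\log(10\zeta/\epsilon)$. We may take $H=db+2\zeta$. Then $\Lambda=O(b)$, $N=O(\zeta b)$ and $\Gamma=\zeta^2(2b+1)$, and Theorem 5.1 applies. For (2.1) we have $T=d$ and may take $G=\sqrt d\,\{|(\log f)'(0)|+L\}$, so that $\zeta=O(d)$. □

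We now compare this with exact sampling. Fix any levels from $t_0$ to $T$, and suppose that each $\hat q_k$ is computed from a fixed number $n_k$ of independent draws from $\pi_{t_k}$. Since $e^y-1\ge y^2$ for $y\ge0$, the relative variance of $\prod_k\hat q_k$ is

$$\prod_k\Big(1+\frac{1-q_k}{q_kn_k}\Big)-1\ \ge\ \sum_k\frac{\log^2q_k}{n_k}\ \ge\ \frac{\log^2\{V(T)/V(t_0)\}}{\sum_kn_k}.$$

For (2.1), with $t_0$ as above, $\log\{V(T)/V(t_0)\}=d\log(d/\epsilon)+O(d)$. Relative variance $\epsilon^2$ therefore requires order $d^2\epsilon^{-2}\log^2(d/\epsilon)$ exact draws for large $d$, however the levels are placed. This agrees with Corollary 5.3 up to a constant factor, and is the precise meaning of (1.1).

### 5.3 Convex bodies

**Corollary 5.4** *Let $K$ be a convex body which contains the unit ball and is contained in the concentric ball of radius $r$. The procedure, with one additional stage, gives $\hat V$ such that $|\log\{\hat V/\mathrm{vol}(K)\}|\le\epsilon$ with probability at least $3/4$. It uses*

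$$O\big(d^2r^2\epsilon^{-2}\log(e/\epsilon)\log(dr/\epsilon)\big)$$

*membership queries.*

Gaussian cooling (Cousins and Vempala, 2018) uses $\max\{d^2r^2,d^3\}/\epsilon^2$ queries, up to logarithms. Thus for $r$ of order $\sqrt d$ both methods are cubic. In the proof, the bias of the speedy walk is removed by shrinking the body, an idea from Kannan *et al.* (1997).

**Proof.** Take $t_0=1/4$, $T=r^2$ and $\sigma=c_0/\{d\sqrt{\log(e/\epsilon)}\}$, where $c_0\le1/2$ is a small universal constant. On $D_{t_0}$,

$$1-a\le\mathbb P(\sigma|Z|>1/2)\le2^{d/2}e^{-1/(16\sigma^2)}\le\epsilon/20.$$

So $V(t_0)$ is within a factor $e^{\epsilon/10}$ of $\mathrm{vol}(D_{t_0})$, and we may take $H=d\log(2r)+1$. Since $\Gamma\le2r^2/\sigma^2$, the quantity (5.2) is of the stated order.

*Removing the bias.* Let $J$ be any convex body containing $D_{t_0}$, and put $J'=J/(1+1/d)$. Then $J'$ contains the ball of radius $1/3$. A point $y$ on the boundary of $(1+\delta)J'$ lies at least $\delta/3$ beyond a supporting hyperplane of $J'$, so $\mathbb P(y+\sigma Z\in J')\le e^{-\delta^2/(18\sigma^2)}$. For $X$ uniform on $J'$, symmetry of $\phi_\sigma$ gives

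$$\mathbb P(X+\sigma Z\notin J)\le\int_{1/d}^\infty d(1+\delta)^{d-1}e^{-\delta^2/(18\sigma^2)}d\delta\le\int_1^\infty e^{z-z^2/(18\sigma^2d^2)}dz\le\frac\epsilon{20} \tag{5.3}$$

when $c_0$ is small.

Take $J=K$ and put $q=\pi_T(K')$. By (5.3), $q\ge0.95/e>1/3$, and $(1+1/d)^dqV(T)$ is within a factor $e^{\epsilon/10}$ of $\mathrm{vol}(K)$. The additional stage estimates $q$ by the proportion $\hat q$ of time that $P_T$ spends in $K'$. We put

$$\hat V=(1+1/d)^d\,\hat q\,\mathrm{vol}(D_{t_0})\prod_k\hat q_k^{-1}.$$

By (F2), $C_P(\pi_T)\le C_BT$, so $P_T$ has spectral gap at least $c/\Gamma$. Use $C\Gamma\log(N\Gamma/\epsilon)$ burn-in steps and $C\Gamma/\epsilon^2$ recorded steps, with $C$ large. The killing argument above and Chebyshev's inequality give $|\log(\hat q/q)|\le\epsilon/5$, with additional probability of killing or failure at most $0.03$. Hence, with probability at least $0.9$, the run survives, all stages are accurate, and $\hat V$ has the required accuracy.

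*Counting queries.* A step from $x$ uses $1/a(x)$ queries on average. Applying (5.3) to $J=K\cap D_t$ gives

$$\pi_t(1/a)=\mathrm{vol}(J)\Big/\int_Ja\ \le\ 3 .$$

Count queries only until the run is killed or completes an inaccurate stage. The recorded steps of stage $k$ have surviving laws dominated by $\pi_{t_k}$, so each costs at most 3 queries on average.

For the burn-in of stage $k\ge2$, condition on survival and on the record up to the start of stage $k-1$. The surviving law of the final point of that stage is dominated by $\pi_{t_{k-1}}$. At most two values of $\Delta_k$ can follow an accurate stage. For each of them, $\pi_{t_{k-1}}\le4\pi_{t_k}$ and $b_k\le2b_{k-1}$. This burn-in therefore costs at most $48b_{k-1}$ queries on average.

The first burn-in starts from a law dominated by $8\pi_{t_1}$, and the additional stage from a law dominated by $\pi_T$. The expected count is thus at most a constant times (5.2). Abandon the procedure if the number of queries exceeds ten times this bound. By Markov's inequality, the probability of success is still at least $0.8$. □

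## 6 Summary

The fast radial averaging suggested by Neal and Roberts (2008) does not depend on rotational symmetry. For smooth log-concave product densities, the integrated autocorrelation time of the squared radius is bounded when the constraint is active. It is at least of order $d$ when $f$ is a probability density with second moment at most 1.

For general log-concave targets, Theorem 3.1 bounds the contribution of the slow components at each radius by the decrease of $\log\theta$. These decreases sum to a logarithm. Concentric ball estimators still use order $d^2$ observations, but one relaxation time at each level supplies enough of them, up to logarithms and the dependence on $\epsilon$. This saves a factor of $d$ over analyses that allow a relaxation time for each observation. For well-rounded convex bodies it brings concentric balls level with Gaussian cooling, but it does not lower the cubic exponent.

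Log-concavity is used throughout, so the $t_5$ and mixture densities simulated by Neal and Roberts (2008) are not covered. We have also bounded the asymptotic variance without identifying its limit. The proposal scaling which is optimal for radial averages therefore remains to be determined.
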